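Claude

*Autonomous unpublished manuscript*

LETTER

# Blind Separation of Positive Sources from Every Initial Rotation by Unequally Weighted Gradient Search

Nonnegative independent component analysis looks for a rotation of whitened, noise-free mixtures that makes every output nonnegative. Oja and Plumbley (2004) asserted that gradient descent on the energy of the negative parts of the outputs finds this rotation for all independent well-grounded sources. We show that with seven or more sources this fails: every fixed continuous penalty that vanishes exactly on the nonnegative orthant has false local minima for some sources. We then obtain global convergence by weighting the outputs unequally and reversing those that are predominantly negative. An explicit weight schedule, which needs no knowledge of the source distribution, gives a discrete-time gradient algorithm that converges to a permutation of the sources from every initial rotation. With exact averages, this holds for all independent nonnegative well-grounded sources of finite variance, provided that observations outside a suitable ball are ignored when the sources are unbounded. For bounded sources, it also holds almost surely when the whitening and the averages are estimated from a growing sample. The analysis covers two classes of uncorrelated but dependent sources as well.

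## 1 Introduction

In the basic model of independent component analysis (ICA), we observe

$$x=As, \tag{1.1}$$

where $A$ is an unknown nonsingular $n\times n$ matrix and $s$ is a vector of sources. Throughout this letter, $n\ge2$ and the sources are nonnegative, uncorrelated, and of unit variance. A source is *well grounded* if $\Pr(s_j<a)>0$ for all $a>0$. Nonnegative ICA rests on the following result of Plumbley (2002).

**Theorem 1.** *Let the sources be independent and well grounded, and let $U$ be orthogonal. Then $Us$ is almost surely nonnegative exactly when $U$ is a permutation matrix.*

After whitening $x$ to $z$, one therefore seeks an orthogonal $W$ for which $y=Wz$ is nonnegative. Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, entrywise for vectors. The usual cost is

$$\sum_{i=1}^n E\{(y_i^-)^2\}. \tag{1.2}$$

Algorithms based on this cost were given by Plumbley (2003) and Plumbley and Oja (2004). Oja and Plumbley (2004, theorem 3) stated that its gradient flow is stationary only when the outputs are all nonnegative or all nonpositive, and concluded that the flow converges globally. Ye (2006) studied a discrete-time version. The argument of Oja and Plumbley, however, assumes that an orthogonal matrix has a row whose entries share one sign. The $3\times3$ matrix $\frac23\mathbf 1\mathbf 1^T-I$ has no such row, and section 5 shows that the conclusion itself fails.

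Later work does not, to our knowledge, supply the missing guarantee. Pehlevan, Mohan, and Chklovskii (2017) show that separation is a stationary state of a related network. For nonnegative mixing matrices, Cai, Ding, Li, and Huang (2026) prove that their iterates have a limit, without showing that it separates. Rotation toward the orthant is also used in matrix factorization (Lu, Monsoor, Ebrahimzadeh, Sharma, & Roychowdhury, 2026). Contrasts without false optima are known for extracting one source, but they use nonzero kurtosis (Delfosse & Loubaton, 1995) or the exact range of bounded sources (Vrins, Lee, & Verleysen, 2007).

Our main result is that the difficulty disappears when the terms of equation 1.2 receive rapidly decreasing weights. Under the conditions of section 2, the norm of the gradient is then at least a constant times the cost, at every rotation that has no predominantly negative output. Such an output can simply be reversed. The necessary rate of decrease depends on the sources, but it need not be known, because the weights can be spread apart during learning.

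Both devices have precedents. Unequal weights remove the rotational ambiguity of principal subspace rules (Brockett, 1991; Oja, Ogawa, & Wangviwattana, 1992). Reversing silent outputs is a heuristic of Plumbley and Oja (2004). What is new is that together they remove every false stationary point.

Section 2 describes the sources we can treat. Section 3 proves the gradient inequality. Section 4 deduces global convergence, together with a polynomial bound on the number of steps under a separability condition. Section 5 shows that no fixed penalty suffices, and section 6 discusses what remains open.

## 2 Prewhitening and Grounded Sources

Let $z=\Sigma_x^{-1/2}x$, where $\Sigma_x$ is the covariance of $x$; the mean is not removed. Then $z=Qs$ with $Q$ orthogonal, and $y=Us$ with $U=WQ$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm.

Fix a radius $R\in(0,\infty]$ such that $E\{zz^T1_{|z|<R}\}$ is nonsingular. This condition involves only the observations and holds for all large $R$. Let $\langle\psi\rangle$ denote $E\{\psi\,1_{|z|<R}\}$ divided by the largest eigenvalue of that matrix. Note that $|z|=|s|$. For bounded sources and large $R$, nothing is discarded.

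For $u\in\mathbb R^n$, define

$$F(u)=\langle((u\cdot s)^-)^2\rangle,\qquad g(u)=\langle(u\cdot s)^-s\rangle .$$

Then $\nabla F=-2g$, and $g$ is entrywise nonnegative and 1-Lipschitz. From $(u\cdot s)^-\le u^-\cdot s$ and the Cauchy-Schwarz inequality,

$$|g|\le\sqrt F\le|u^-|,\qquad F=-g\cdot u,\qquad F+g\cdot u^+\le|u^-|\,|g|. \tag{2.1}$$

We call the sources *firmly grounded* (for the radius $R$) if for each $K\ge1$ there is a $\gamma_K>0$ such that every $u$ with $\varepsilon=|u^-|>0$ satisfies

$$F(u)>0,\qquad -\sum_{j:\,u_j\le K\varepsilon}g_j(u)\,u_j\ \ge\ \gamma_K\,\varepsilon\,|g(u)|. \tag{2.2}$$

**Lemma 1.** *The sources are firmly grounded in each of the following cases.*

*(a) $R<\infty$, and the sources are independent and well grounded. More generally, $R<\infty$, and on the ball $|s|<R$ the law of $s$ has a density, bounded above and away from zero, with respect to a product of well-grounded laws on $[0,\infty)$.*

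*(b) $R=\infty$, and the sources are independent and well grounded, have all moments finite, and satisfy $\Pr(s_j\le2a)\le C\Pr(s_j\le a)$ for some $C$ and all $a>0$.*

*(c) For some $\kappa>0$ and all $u$,*

$$F(u)\ge\kappa|u^-|^2. \tag{2.3}$$

Case (a) contains all the sources of theorem 1. Case (b) shows that exponential or gamma sources, for example, need no truncation. Case (c) holds, whatever the higher-order dependence, if each source is the only active one with positive probability inside the ball. One may then take $\kappa=\min_j\langle s_j^2\,1_{\{s_l=0\text{ for all }l\ne j\}}\rangle$. This is the separability condition of Donoho and Stodden (2004).

**Proof.** In case (c), the left side of the second inequality in equation 2.2 is at least $F$, and $F\ge\sqrt\kappa\,\varepsilon|g|$ by equation 2.1.

In cases (a) and (b), let $\mu=\mu_1\times\dots\times\mu_n$ be the product law. On the ball, the measure defining $\langle\cdot\rangle$ lies between $\beta_0\mu$ and $\beta_1\mu$ for some positive $\beta_0,\beta_1$. By homogeneity, take $\varepsilon=1$. Put

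$$L=\{j:u_j>K\},\qquad S=\sum_{j\in L}u_js_j,\qquad T=-\sum_{j\notin L}u_js_j .$$

Under $\mu$, the variables $S$ and $T$ are independent. Set $Y=(T-S)^+$ and $\varphi(\tau)=E_\mu(\tau-S)^+$. Well-groundedness gives $\varphi(\tau)>0$ for $\tau>0$. We must bound $\langle YT\rangle$ below by a multiple of $|g|$.

Fix $0<a<a'<R$ with $\mu_l[a,a']>0$ for every $l$, which is possible by the choice of $R$. Fix $\tau>0$ with $(nK+1)\tau\le a/\sqrt n$ and $a'^2+n\tau^2<R^2$. Some $j$ has $u_j\le-1/\sqrt n$. Consider the event that $s_j\in[a,a']$ and $s_l\le\tau$ for all other $l\notin L$. Its $\mu$-probability is at least some $q>0$ that does not depend on $u$. On this event $T\ge\tau$, and if also $S<\tau$, then $|s|<R$. Hence

$$I:=\langle Y1_{T\ge\tau}\rangle\ge\beta_0q\,\varphi(\tau)>0 .$$

So $F(u)>0$. Since $T>0$ whenever $Y>0$, we have $\langle YT\rangle\ge\tau I$. It remains to show that $|g|=O(I)$, uniformly in $u$.

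In case (a), $|g|\le R\langle Y\rangle\le R(I+\beta_1\varphi(\tau))=O(I)$.

In case (b), for $r\ge\tau$,

$$\varphi(r)\le r\prod_{l\in L}\mu_l[0,r/u_l],\qquad \varphi(\tau)\ge\frac\tau2\prod_{l\in L}\mu_l[0,\tau/(2nu_l)] .$$

The doubling assumption therefore gives $\varphi(r)\le C'(1+r)^{C'}\varphi(\tau)$ for all $r\ge0$, with $C'$ independent of $u$. Now let $r$ be the norm of the vector of sources outside $L$. Then $T\le r$, so

$$E\{Y(1+r)\}\le E\{\varphi(r)(1+r)\}=O(\varphi(\tau)).$$

For $l\in L$, the variable $Y$ is nonincreasing in $s_l$, so $E\{Ys_l\}\le E\{Y\}E\{s_l\}$. Thus $|g|=O(\varphi(\tau))=O(I)$. ∎

## 3 The Weighted Cost Function

Let $u_i$ be the $i$th row of $U$, and abbreviate

$$F_i=F(u_i),\qquad g_i=g(u_i),\qquad \varepsilon_i=|u_i^-|,\qquad b_i=\varepsilon_i|g_i| .$$

By equation 2.1, $F_i\le b_i\le1$. For nonnegative weights $D=\operatorname{diag}(d_1,\dots,d_n)$, define

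$$J_D(W)=\sum_id_iF_i,\qquad M_D(W)=\langle Dy^-y^T-y(y^-)^TD\rangle . \tag{3.1}$$

Both can be computed from the observations.

A matrix $\Xi$ with rows $\xi_i$ is tangent to the orthogonal group at $U$ if $\Xi=\Omega U$ with $\Omega$ skew-symmetric. Equivalently, $\xi_i\cdot u_l+u_i\cdot\xi_l=0$ for all $i,l$. The rate at which $J_D$ decreases along $\Xi$ is

$$2\sum_id_i\,g_i\cdot\xi_i=\operatorname{tr}(M_D^T\Omega)\le\|M_D\|\,\|\Xi\| . \tag{3.2}$$

Thus the gradient of $J_D$ on the group is $-M_DW$.

Call $W$ *oriented* if $F(u_i)\le3F(-u_i)$ for all $i$. This says that no output has more than three times as much negative energy as positive energy.

**Theorem 2.** *Let the sources be firmly grounded. There are constants $\lambda_0\ge1$ and $c>0$, depending only on their law and on $R$, such that*

$$\|M_D(W)\|\ge c\,J_D(W) \tag{3.3}$$

*for all oriented $W$ and all positive weights with $d_i\ge\lambda_0d_{i+1}$ for $i<n$. In particular, at every oriented stationary point of such a cost, the outputs are a permutation of the sources.*

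The idea is that heavily weighted rows become nonnegative first. Nonnegative orthonormal rows have disjoint supports, which leaves room to improve the next row. But the earlier rows are only nearly nonnegative, and their weights magnify any harm done to them. We therefore need two directions: one that improves the next row at a controlled cost to the earlier rows, and a very short one that improves all the earlier rows at once.

Both come from one construction. Fix $k$, and order the rows $1,\dots,k$ by a total order $\prec$ such that $l\prec i$ implies $\varepsilon_l\le\varepsilon_i$. For $i\ne l$, orthogonality says that the positive and negative products $u_{ij}u_{lj}$ have equal totals. Hence

$$\sum_j(u_{ij}u_{lj})^+=\sum_j(u_{ij}u_{lj})^-=u_i^+\cdot u_l^-+u_i^-\cdot u_l^+\le\varepsilon_i+\varepsilon_l . \tag{3.4}$$

Given rates $h_{ij}\ge0$ for $i\le k$, shrink each entry at its rate and then restore orthonormality:

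$$c_{il}=\sum_j(h_{ij}+h_{lj})u_{ij}u_{lj},\qquad
\xi_i=-(h_{ij}u_{ij})_{j=1}^n+\tfrac12c_{ii}u_i+\sum_{l\prec i}c_{il}u_l . \tag{3.5}$$

The correction for each pair is charged to the row with the larger negative part. Direct substitution gives $\xi_i\cdot u_l+u_i\cdot\xi_l=0$ for $i,l\le k$. Since $g_i\ge0$, we have $-b_i\le g_i\cdot u_l\le|g_i|$ for $l\prec i$. Therefore

$$g_i\cdot\xi_i\ge-\sum_jh_{ij}g_{ij}u_{ij}-\tfrac12c_{ii}b_i-\sum_{l\prec i}\bigl(c_{il}^-|g_i|+c_{il}^+b_i\bigr). \tag{3.6}$$

Any rows $\xi_1,\dots,\xi_m$ that satisfy the tangency relations among themselves can be completed to a tangent matrix by setting $\xi_l=-\sum_{i\le m}(\xi_i\cdot u_l)u_i$ for $l>m$. This at most doubles the squared norm. We always use this completion.

**Lemma 2.** *Let $W$ be oriented and $0\le k<n$. There is a tangent matrix $Z$, with rows $\zeta_i$ of norm at most 1, such that*

$$g_i\cdot\zeta_i\ge-4nb_i\quad(i\le k),\qquad g_{k+1}\cdot\zeta_{k+1}\ge F_{k+1}^2/3 .$$

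**Proof.** Put $v=u_{k+1}$, and let $\Pi$ be the projection onto the coordinates where $v_j>0$. Define $\zeta_1,\dots,\zeta_k$ by equation 3.5, with $h_{ij}=1$ on these coordinates and $h_{ij}=0$ elsewhere. Put $\zeta_{k+1}=v^+-|v^+|^2v$.

Then $\zeta_{k+1}\cdot v=0$, and $\zeta_i\cdot v=-u_i\cdot v^+=-u_i\cdot\zeta_{k+1}$ for $i\le k$. So these rows can be completed. Every $\zeta_i\cdot u_l$ is then $0$ or $\pm u_l\cdot\Pi u_i$, which gives $|\zeta_i|\le1$.

For $i\le k$, we have $c_{ii}\le2$, and equation 3.4 gives $|c_{il}|\le4\varepsilon_i$ for $l\prec i$. By equation 2.1,

$$g_i\cdot\zeta_i\ge-g_i\cdot u_i^+-F_i-4(k-1)b_i\ge-4nb_i .$$

Finally, $g_{k+1}\cdot\zeta_{k+1}\ge|v^+|^2F(v)$, and $|v^+|^2\ge F(-v)\ge F(v)/3$. ∎

**Lemma 3.** *Let the sources be firmly grounded. Suppose a sequence of orthogonal matrices $U$ converges to a matrix whose first $k$ rows are nonnegative. Along a subsequence, there are tangent matrices $\Xi\to0$ and a constant $\gamma>0$ such that $g_i\cdot\xi_i\ge\gamma b_i$ for all $i\le k$.*

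**Proof.** We suppress the sequence index, and all row indices are at most $k$. The supports $B_1,\dots,B_k$ of the limiting rows are disjoint. Each $\varepsilon_i$ tends to zero, and so does $\delta=\max\{|u_{ij}|:j\notin B_i\}$, with an empty maximum read as zero.

Pass to a subsequence on which the signs of all entries and the order $\prec$ are constant, and on which the ratios $\varepsilon_l/\varepsilon_i$ and $u_{ij}/\varepsilon_i$ have limits, possibly infinite, whenever $\varepsilon_i>0$. Take $K\ge1$ larger than all the finite limits. The sets $L_i=\{j:u_{ij}>K\varepsilon_i\}$ are then eventually constant and contain $B_i$. If $\varepsilon_i>0$, then $u_{ij}/\varepsilon_i\to\infty$ for $j\in L_i$.

Write $l\ll i$ if $\varepsilon_i>0$ and $\varepsilon_l/\varepsilon_i\to0$. This divides the rows into linearly ordered classes of comparable $\varepsilon_i$, any rows with $\varepsilon_i=0$ forming the lowest class. Choose constants $\rho_i\in(1,2)$ that are equal within a class and satisfy $\rho_l>\rho_i$ when $l\ll i$.

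For $j\in B_l$ and $i\ne l$, equation 3.4 gives $|u_{ij}|=O(\varepsilon_i+\varepsilon_l)$. Consequently,

$$L_i\cap B_l\ne\emptyset\ \text{ and }\ i\ne l\quad\Longrightarrow\quad i\ll l. \tag{3.7}$$

Apply equation 3.5 with the rates

$$h_{ij}=\begin{cases}
\rho_i,&j\notin L_i,\\
0,&j\in B_i,\\
\rho_l,&j\in L_i\cap B_l,\ l\ne i,\\
1,&\text{all other }j\in L_i .
\end{cases}$$

We have $h_{ij}u_{ij}=O(\delta)$, $c_{ii}=O(\delta^2)$, and $c_{il}=O(\varepsilon_i)$ for $l\prec i$. Hence $\Xi\to0$. If $\varepsilon_i=0$, then $g_i=0$ and there is nothing more to prove for row $i$. So let $\varepsilon_i>0$.

Consider the first term of equation 3.6. By equation 3.7, there is a fixed $\sigma\in(0,1)$ with $h_{ij}\le\rho_i-\sigma$ on $L_i$. Put

$$P=\sum_{j\in L_i}g_{ij}u_{ij},\qquad N=-\sum_{j\notin L_i}g_{ij}u_{ij}.$$

The terms of $P$ are nonnegative, and $N=P+F_i\ge P$. By equation 2.2,

$$-\sum_jh_{ij}g_{ij}u_{ij}\ge\rho_iN-(\rho_i-\sigma)P\ge\sigma N\ge\sigma\gamma_Kb_i . \tag{3.8}$$

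We next show that $c_{il}^-=o(\varepsilon_i)$ for $l\prec i$. By orthogonality,

$$c_{il}=\sum_j(h_{ij}+h_{lj}-\rho_i)\,u_{ij}u_{lj}.$$

There are three kinds of term.

- If $j\in B_l$, then $j\notin L_i$ by equation 3.7. So $h_{ij}=\rho_i$ and $h_{lj}=0$, and the term vanishes.
- If $j\in B_i$, the term vanishes unless $j\notin L_l$ and $l\ll i$. In that case $|u_{lj}|\le K\varepsilon_l=o(\varepsilon_i)$.
- For any other $j$, both rates lie in $[1,2)$, so the coefficient lies in $(0,3)$. A negative product has one factor of size at most $\varepsilon_i$ and the other of size at most $\delta$. The term is therefore at least $-3\delta\varepsilon_i$.

Thus all the remaining terms of equation 3.6 are $o(b_i)$. After discarding finitely many members of the sequence, we can take $\gamma=\sigma\gamma_K/2$. ∎

**Proof of Theorem 2.** If the theorem fails, then for each integer $r\ge2$ there are positive weights with $d_i\ge rd_{i+1}$ and an oriented $W$ such that $\|M_D\|<J_D/r$. Pass to a subsequence on which $U$ converges. Let $k\in\{0,\dots,n\}$ be the largest number such that the first $k$ limiting rows are nonnegative. Take $\Xi$ and $\gamma$ from lemma 3, with $\Xi=0$ and $\gamma=1$ if $k=0$. Put $S=\sum_{i\le k}d_ib_i$.

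If $k=n$, equation 3.2 gives $\|M_D\|\|\Xi\|\ge2\gamma S\ge2\gamma J_D$, a contradiction.

If $k<n$, limiting row $k+1$ has a negative entry, so $F_{k+1}\to f$ for some $f\in(0,1]$. With $Z$ from lemma 2, use the bounded tangent directions

$$\Psi=Z+\frac{4n+1}{\gamma}\,\Xi,$$

with rows $\psi_i$. Since $\Xi\to0$ and $\sum_{i>k+1}d_i=o(d_{k+1})$,

$$\sum_id_i\,g_i\cdot\psi_i\ge S+d_{k+1}\bigl(f^2/3-o(1)\bigr).$$

On the other hand, $J_D\le S+2d_{k+1}$. By equation 3.2, the ratio $\|M_D\|/J_D$ stays bounded away from zero, again a contradiction.

Finally, $J_D=0$ forces $U\ge0$ by equation 2.2, and a nonnegative orthogonal matrix is a permutation matrix. ∎

## 4 A Globally Convergent Algorithm

Put $\eta=1/(4\sqrt n)$. Given weights in $[0,1]$, one step of the algorithm has two parts:

1. Reverse the sign of each row of $W$ for which $\langle(y_i^-)^2\rangle>2\langle(y_i^+)^2\rangle$.
2. Replace $W$ by $\exp(\eta M_D(W))\,W$.

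The first part makes $W$ oriented and increases no $F_i$. For $D=I$, the second is the geodesic form of the rule of Oja and Plumbley (2004).

At step $t$, we use the weights

$$d_i(t)=\lambda_t^{\,1-i}, \tag{4.1}$$

where $\lambda_t\ge1$ is nondecreasing. The choice $\lambda_t=\log(t+2)$, $t\ge1$, meets all the conditions on $\lambda_t$ below, whatever the value of $\lambda_0$.

**Theorem 3.** *Let the sources be firmly grounded, let $\lambda_t\ge\lambda_0$ for all large $t$, and start from any orthogonal matrix.*

*(a) Suppose the averages are exact and $\lambda_t^{n-1}=o(t)$. Then $W_tQ$ converges to a permutation matrix, and the unweighted cost $\sum_iF_i$ is $O(\lambda_t^{n-1}/t)$.*

*(b) Suppose the sources are bounded, no observations are discarded, and $\lambda_t^{n-1}=o(t^{1/3})$. At step $t$, estimate $\Sigma_x$ and all averages from the first $t$ terms of an i.i.d. sequence of observations, beginning once the sample covariance is nonsingular. Then the estimated source-to-output matrix $W_t\hat\Sigma_{x}^{-1/2}A$ converges almost surely to a permutation matrix.*

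**Proof.** For any skew-symmetric $N$, diagonalization gives

$$\|e^{\eta N}-I\|\le\eta\|N\|,\qquad\|e^{\eta N}-I-\eta N\|\le\tfrac12\eta^2\|N\|^2.$$

The Euclidean gradient of $J_D$ is 2-Lipschitz and has norm at most $2\sqrt n$ on the group. Since $(1+\sqrt n)\eta\le\frac12$,

$$\begin{aligned}
J_D(e^{\eta N}W)&\le J_D(W)-\eta\operatorname{tr}(M_D^TN)+(1+\sqrt n)\eta^2\|N\|^2\\
&\le J_D(W)-\tfrac\eta2\|M_D\|^2+\tfrac\eta2\|N-M_D\|^2 .
\end{aligned} \tag{4.2}$$

Let $W_t$ be the matrix after the reversals of step $t$, and let $J_t$ be its cost with the weights of that step.

(a) Neither a reversal nor a decrease of the weights increases the cost. Theorem 2 and equation 4.2, with $N=M_D$, give

$$J_{t+1}\le J_t-aJ_t^2$$

for large $t$, where $a=\eta c^2/2$. Unless the cost reaches zero, $1/J_{t+1}\ge1/J_t+a$. Hence $J_t=O(1/t)$, and $\sum_iF_i\le\lambda_t^{n-1}J_t\to0$.

Every limit point of $W_tQ$ is therefore a permutation matrix, and $M_D\to0$. No reversal occurs near a permutation, since $F(e_j)=0<F(-e_j)$ for each coordinate vector $e_j$. Thus $W_{t+1}-W_t\to0$. There are finitely many permutations, so the sequence converges.

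(b) The quantities averaged are bounded functions of the observation, and they are Lipschitz in the demixing matrix on compact sets. Apply Hoeffding's inequality on a $t^{-1/2}$-net of such a set, and also to the sample mean and second moments. By the Borel-Cantelli lemma, the estimates of $\Sigma_x^{-1/2}$, $F(\pm u_i)$, and $M_D$ almost surely have errors $O(t^{-1/3})$, uniformly in $W$ and in the weights.

The sum $F(u)+F(-u)$ is bounded away from zero on the unit sphere. Hence, for large $t$, every reversal made with the estimated threshold 2 lowers the true cost, and the resulting matrix is oriented. Equation 4.2, with $N$ the estimate of $M_D$, now gives

$$J_{t+1}\le J_t-aJ_t^2+bt^{-2/3}$$

for some $b$ and all large $t$. We have $J_t\le n$, and we may decrease $a$ so that $J\mapsto J-aJ^2$ is increasing on $[0,n]$. Take $t_0$ large enough that $C=nt_0^{1/3}$ satisfies $aC^2\ge b+C$. Induction gives $J_t\le Ct^{-1/3}$ for $t\ge t_0$. The proof ends as in part (a). ∎

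The constants in theorem 2 come from compactness. Under condition 2.3, the same two directions give a polynomial bound. Polynomial algorithms of other kinds are known for separable data (Arora, Ge, Kannan, & Moitra, 2012); here the bound is attained by gradient search from an arbitrary start.

We introduce the outputs one at a time. For $k=0,\dots,n-1$, *stage $k$* uses

$$d_1=\dots=d_k=1,\qquad d_{k+1}=\theta,\qquad d_i=0\quad(i>k+1),$$

and runs until $J_D\le\theta^2$ after the reversals. After the last stage, we use $D=I$.

**Theorem 4.** *Suppose equation 2.3 holds with a known $\kappa\in(0,1]$, and the averages are exact. Let $\theta=(\kappa/2n)^C$ for a suitable absolute constant $C$. From any orthogonal start, and for any $\alpha\in(0,1)$, the staged algorithm brings $WQ$ within distance $\alpha$ of a permutation matrix in at most*

$$(2n/\kappa)^{O(1)}+O\bigl(n^{5/2}\kappa^{-1}\log(1/\alpha)\bigr)$$

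*steps.*

**Proof.** We first make lemma 3 quantitative. Suppose $\varepsilon_i\le\varepsilon\le\varepsilon_0:=\kappa/(32n^4)$ for $i\le k$. In each column, mark one largest entry among the first $k$ rows, provided it is positive. This rounding is familiar from error bounds for nonnegative orthogonality constraints (Jiang, Meng, Wen, & Chen, 2019; Chen, He, & Zhang, 2022). By equation 3.4, the unmarked entries of these rows have size at most $\delta=\sqrt{2\varepsilon}$.

Use equation 3.5 with rate 0 on marked entries and rate 1 on the others. For $l\prec i$, orthogonality shows that $c_{il}$ is the sum of $u_{ij}u_{lj}$ over the columns where neither entry is marked. Thus

$$c_{ii}\le2n\delta^2,\qquad|c_{il}|\le n\delta^2,\qquad c_{il}^-\le n\delta\varepsilon_i .$$

The first term of equation 3.6 is at least $F_i\ge\sqrt\kappa\,b_i$. The others have total size at most $2n^2\delta b_i\le\sqrt\kappa\,b_i/2$. Also $|\xi_i|\le2\sqrt n\,\delta$ for $i\le k$. Hence

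$$g_i\cdot\xi_i\ge\tfrac12F_i\ge\tfrac12\sqrt\kappa\,b_i\quad(i\le k),\qquad\|\Xi\|\le\sqrt8\,n\delta=4n\sqrt\varepsilon\le1. \tag{4.3}$$

Put $f=\kappa\varepsilon_0^2$ and $\bar\varepsilon=\sqrt{2\theta/\kappa}$. Choose $C$ so that

$$\bar\varepsilon\le\varepsilon_0,\qquad32n^2\sqrt{\bar\varepsilon/\kappa}\le f^2/6,\qquad\theta\le f^2/(6\sqrt n).$$

The stopping rule of the previous stage gives $\sum_{i\le k}F_i\le\theta$ at the start of stage $k$. Throughout that stage, therefore, $J_D\le2\theta$ and $\varepsilon_i\le\bar\varepsilon$ for $i\le k$. We claim that $\|M_D\|\ge\theta^2$ until the stage ends.

If $\varepsilon_{k+1}\le\varepsilon_0$, apply equation 4.3 to the first $k+1$ rows. Equation 3.2 gives $\|M_D\|\ge J_D>\theta^2$.

Otherwise $F_{k+1}\ge f$. Take $\Xi$ for the first $k$ rows with $\varepsilon=\bar\varepsilon$, and use the direction $\Psi=Z+(8n/\sqrt\kappa)\Xi$. Then $g_i\cdot\psi_i\ge0$ for $i\le k$, while $g_{k+1}\cdot\psi_{k+1}\ge f^2/6$ and $\|\Psi\|\le2\sqrt n$. Hence $\|M_D\|\ge\theta f^2/(6\sqrt n)\ge\theta^2$.

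This proves the claim. By equation 4.2, each stage takes at most $1+4/(\eta\theta^3)$ steps.

In the final phase, $J_I\le\theta$, so $\varepsilon:=\max_i\varepsilon_i\le\sqrt{J_I/\kappa}\le\varepsilon_0$. Apply the marking to all $n$ rows. Every row has an entry of size at least $n^{-1/2}>\delta$, which must be marked. The marked entries thus form a permutation pattern, and each is at least $1/2$. Equation 3.4 now improves the bound on the unmarked entries to $\delta=4\varepsilon$.

It follows that $U$ is within $4n\varepsilon$ of a permutation matrix and that $\|\Xi\|\le12n\varepsilon$. Equations 3.2 and 4.3 give $\|M_I\|^2\ge\kappa J_I/(144n^2)$. Each step therefore multiplies $J_I$ by at most $1-\eta\kappa/(288n^2)$, which yields the second term of the bound. ∎

## 5 An Example That Defeats Every Fixed Penalty

One might hope to use the same weights for all sources, or to replace the squared negative part by a better fixed penalty. Neither is possible.

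**Theorem 5.** *Let $n\ge7$, and let $\Phi:\mathbb R^n\to[0,\infty)$ be continuous and vanish exactly on the nonnegative orthant. There are bounded, independent, well-grounded sources of unit variance for which $E\{\Phi(Us)\}$ has a local minimum on the orthogonal group that is oriented (with $R=\infty$) and is not a permutation matrix.*

**Proof.** Let $H$ be the classical circulant weighing matrix of order 7 and weight 4, scaled to be orthogonal. With indices modulo 7, its nonzero entries are

$$H_{ii}=-\tfrac12,\qquad H_{i,i+q}=\tfrac12\quad(q=1,2,4).$$

Put $U_0=H\oplus I_{n-7}$.

We first show that a tangent matrix $\Xi$ at $U_0$ is zero if it vanishes wherever $U_0$ does. This is clear for the identity block. In the other block, write $\Xi_{i,i+q}=a_q(i)H_{i,i+q}$ for $q\in\{0,1,2,4\}$. Tangency gives $\sum_qa_q(i)=0$ and

$$a_q(i)+a_0(i+q)=a_{2q}(i)+a_q(i+q)\qquad(q=1,2,4).$$

By cyclic symmetry, it suffices to consider Fourier modes $a_q(i)=\alpha_q\omega^i$ with $\omega^7=1$. The differences $\beta_q=\alpha_q-\alpha_0$ satisfy $\beta_{2q}=(1-\omega^q)\beta_q$, so

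$$\beta_1=(1-\omega)(1-\omega^2)(1-\omega^4)\,\beta_1 .$$

The factor is zero for $\omega=1$ and has modulus $\sqrt7$ otherwise. Hence all $\beta_q$ vanish, and then so do all $\alpha_q$.

For orthogonal $U$ near $U_0$, the difference $U-U_0$ is tangent up to an error $O(\|U-U_0\|^2)$. So for some $c_0>0$ and all such $U$,

$$\sum_{i,j:\,(U_0)_{ij}=0}|u_{ij}|\ge c_0\|U-U_0\| . \tag{5.1}$$

Let $m_j=2$ for the first seven coordinates and $m_j=1$ for the rest. Consider the box $\mathcal B=\prod_j[m_j-1,m_j+1]$. The minimum of $u\cdot s$ over $\mathcal B$ is $u\cdot m-\sum_j|u_j|$, which is zero for each row of $U_0$. Thus $U_0$ maps $\mathcal B$ into the orthant. Any orthogonal $U$ that does so satisfies

$$\sum_{i,j}m_i|u_{ij}|\le m\cdot Um\le|m|^2 .$$

But the sign vector of row $i$ of $U_0$ is $m_i$ times that row. With equation 5.1, this gives

$$\sum_{i,j}m_i|u_{ij}|\ge|m|^2-2\|U-U_0\|^2+c_0\|U-U_0\|$$

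near $U_0$. Hence no other orthogonal matrix near $U_0$ maps $\mathcal B$ into the orthant.

Take $s$ uniform on $\sqrt3\,\mathcal B$, so that its entries are independent with unit variance. The cost vanishes at $U_0$ and has a positive minimum on the boundary of any sufficiently small ball around $U_0$ in the group. If the ball is small enough, then $F(u_i)<F(-u_i)$ throughout it, and it contains no permutation matrix.

Now replace each of the first seven sources, independently with probability $p>0$, by a variable uniform on $[0,\sqrt3]$, and rescale to unit variance. All the sources are then well grounded. As $p\to0$, the cost and the energies $F(\pm u_i)$ converge uniformly on the group to their previous values. For small $p$, the minimum over the closed ball is therefore attained at an oriented interior point. ∎

At these minima, each of seven outputs mixes four sources with coefficients of nearly equal size. Taking $\Phi(y)=|y^-|^2$ and using theorem 1 gives a counterexample to theorem 3 of Oja and Plumbley (2004). Taking $\Phi(y)=\sum_id_i(y_i^-)^2$ shows that for $n\ge7$, the constant $\lambda_0$ in theorem 2 must depend on the source distribution.

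## 6 Discussion

We have shown that positivity can support a globally convergent gradient search. Equal weights do not achieve this for all sources, and with seven or more sources, no fixed penalty of the kind in theorem 5 does. Weights that spread apart during learning, combined with sign reversals, succeed from every initial rotation. They do so for all independent well-grounded sources of finite variance, after truncation to a ball where necessary. Independence enters only through lemma 1, which is why the result extends to the dependent sources described there.

Some questions remain. Outside the separable case, we have no explicit bounds on $\lambda_0$ and $c$, so theorem 3 does not bound the running time as $n$ grows. The polynomial in theorem 4 has a large degree, and we have not tested the practical speed of either schedule. We also do not know whether truncation can be dropped for all unbounded independent sources, or how the results change under additive noise.
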